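# Predicting a Thresholded Boolean Network Takes $n^2/4$ Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study next-state prediction for the Boolean network $x\mapsto\mathbb 1\{Wx>0\}$ when $W\in\{0,1\}^{n\times n}$ is unknown. Raman, Subedi and Tewari placed the optimal mistake bound between $n$ and $n^2$. We show that it is $n^2/4+O(n\log^2 n)$ for deterministic learners and $(1+o(1))\,n^2/8$ for randomized learners. Nature can make a deterministic learner err in *every* one of the first $(1-o(1))\,n^2/4$ rounds, and a polynomial-time learner matches the constant. In contrast, the Littlestone dimension of the class is $(1-o(1))\,n^2$. We also count the possible trajectories: the $2^{n^2}$ networks generate only $2^{(1+o(1))n^2/4}$ of them.

## 1 Introduction

A thresholded Boolean network consists of $n$ nodes, each on or off, joined by directed edges. At each step, a node is on exactly when one of its in-neighbors was on at the previous step. These systems are also called disjunctive networks. They are the linear systems of Boolean algebra, and they and their conjunctive duals are basic models of gene regulation and of spreading processes (Jarrah et al., 2010; Gadouleau, 2021).

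Raman et al. (2025) asked how many mistakes are needed to predict one trajectory of an unknown system from a class $\mathcal F$. They showed that the answer over $T$ rounds is governed by a quantity $\mathrm C_T(\mathcal F)$, the Evolution complexity, and they examined three families of linear systems. For large $T$, its value is $r+1$ for integer matrices of rank at most $r<n$, and $n$ for matrices modulo 2. For thresholded Boolean networks they obtained only
$$n\le \mathrm C_T\le n^2 .$$

The difficulty is that nature does not choose the inputs. After the initial state, the network must generate its own hard examples. It must also release information slowly, since a round costs only one mistake however many entries of $W$ it exposes. We determine how well this can be done.

1. The Evolution complexity is $(1+o(1))\min\{T,n^2/4\}$, uniformly in $T$. Without a limit on $T$, it is $n^2/4+O(n\log^2n)$.
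2. A polynomial-time learner attains the constant $1/4$. For Boolean rank at most $r$, where $\log^2 n\ll r\le n/2$, the optimal bound is $(1+o(1))\,r(n-r)$.
3. There are $2^{(1+o(1))n^2/4}$ trajectories, and the optimal expected number of mistakes is $(1+o(1))\,n^2/8$.
4. As consequences, we classify the mistake bounds of linear systems over all finite semirings, and of Boolean networks over all composition-closed families of update rules.

The lower bound uses a clock of polylogarithmic size to expose one edge at a time. Most of the work lies in the upper bounds. They cannot come from the reduction to online classification used by Raman et al., because the Littlestone dimension is four times too large. We show instead that the nodes can be split into two groups. Nodes in the first group are cheap to describe, and each node in the second needs about one bit per node of the first. The constant $1/4$ comes from maximizing the product of the two group sizes.

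### 1.1 Related Works

To our knowledge, neither bound of Raman et al. (2025) had been improved. Qiu et al. (2024) study PAC learning of undirected threshold systems and prove a lower bound of $\lfloor n^2/4\rfloor$ on their Natarajan dimension. Despite the equal constant, that result concerns freely chosen states and does not bound the Evolution complexity. Doron-Arad et al. (2026) prove quadratic mistake bounds for autoregressive linear thresholds, in a model where the adversary supplies a new prompt in every round.

The periods and transients of a known disjunctive network are well studied; see Jarrah et al. (2010) and the survey of Gadouleau (2021). A trajectory is also the sequence of reachable sets of a unary nondeterministic automaton. Using cycles of coprime lengths to detect a residue class is a classical device in that area (Stockmeyer and Meyer, 1973; Chrobak, 1986), and our clock is an instance of it. Domaratzki et al. (2002) count the languages of such automata, which record one bit per step rather than the whole state.

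Our learners are assembled from weighted majority voting (Littlestone and Warmuth, 1994), Winnow (Littlestone, 1988), elimination (Valiant, 1984) and randomized halving (Cesa-Bianchi et al., 1997). Post's lattice has been used before to classify learning problems (Dalmau, 1999) and attractor problems (Drobyshev and Bokov, 2026).

## 2 Preliminaries

### 2.1 Thresholded Boolean Networks

Throughout, $n\ge8$ and logarithms are to base 2. Let
$$\mathcal F_n=\{x\mapsto\mathbb 1\{Wx>0\}:W\in\{0,1\}^{n\times n}\}.$$
We identify a state $x\in\{0,1\}^n$ with the set of nodes that are on. The graph of $W$ has an edge $u\to v$ when $W_{vu}=1$. Walks, paths and cycles are directed, the length of a walk is its number of edges, and a loop is a cycle of length one. Along a trajectory $x_0,x_1,\dots$,
$$v\in x_t\iff\text{some walk of length }t\text{ leads from }x_0\text{ to }v .$$

The matrix $W$ has *Boolean rank* at most $r$ if it is the Boolean product of an $n\times r$ matrix and an $r\times n$ matrix. This holds, for example, if it has at most $r$ nonzero columns. For $1\le r\le n$, let $\mathcal F_{n,r}$ be the corresponding subclass, so that $\mathcal F_{n,n}=\mathcal F_n$. Write $\bar r=\min\{r,\lfloor n/2\rfloor\}$.

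### 2.2 The Prediction Game

The learner $\mathcal A$ is shown $x_0$. In round $t=1,\dots,T$ it guesses $x_t$ and then sees it. A guess that is wrong in any coordinate counts as one mistake. We write $\mathrm M_{\mathcal A}(T,\mathcal F)$ for the largest expected number of mistakes over all trajectories of functions in $\mathcal F$.

In the agnostic setting the sequence is arbitrary. The Markovian regret $\mathrm{MR}_{\mathcal A}(T,\mathcal F)$ is the worst-case expected excess of the learner's mistakes over those of the best predictor $f(x_{t-1})$ with $f\in\mathcal F$. The Flow regret $\mathrm{FR}_{\mathcal A}(T,\mathcal F)$ uses the predictors $f^t(x_0)$ instead.

### 2.3 Complexity Measures

Consider complete binary trees of depth $T$, labeled by states, in which every root-to-leaf path is a trajectory of some $f\in\mathcal F$. The *Evolution complexity* $\mathrm C_T(\mathcal F)$ is the largest $d$ for which some such tree has, on every path, at least $d$ vertices whose two children carry different labels. The *Branching dimension* is $\mathrm{Bd}(\mathcal F)=\sup_T\mathrm C_T(\mathcal F)$. The *Littlestone dimension* $\mathrm L(\mathcal F)$ equals the optimal deterministic mistake bound for predicting $f(x)$ when an adversary picks each input $x$.

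We use the following results of Raman et al. (2025). The optimal worst-case number of mistakes of a deterministic learner in $T$ rounds is exactly $\mathrm C_T(\mathcal F)$, and
$$\tfrac12\mathrm C_T(\mathcal F)\le\inf_{\mathcal A}\mathrm M_{\mathcal A}(T,\mathcal F)\le \mathrm C_T(\mathcal F)\le \mathrm L(\mathcal F).\tag{1}$$

## 3 Warmup: A Quadratic Lower Bound

We first show that a network can leak about a quarter of its matrix, one bit at a time.

**Theorem 1 (Lower Bound).**

(i) There is $d_n=n^2/4-O(n^{3/2})$ such that $\mathrm C_T(\mathcal F_n)=T$ for all $T\le d_n$.

(ii) For every $r$, we have $\mathrm{Bd}(\mathcal F_{n,r})\ge \bar r(n-\bar r)-O(n\log^2n)$.

The proofs for this section are in Appendix A. About half of the nodes form a cycle around which one token travels. Most of the others are readouts, each attached to an unknown subset of the cycle. Left alone, the readouts would expose a whole column of $W$ in each round. A small clock prevents this by holding all but at most one of them on.

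The construction also settles the agnostic rates.

**Corollary 2 (Minimax Regret).** Both $\inf_{\mathcal A}\mathrm{MR}_{\mathcal A}(T,\mathcal F_n)$ and $\inf_{\mathcal A}\mathrm{FR}_{\mathcal A}(T,\mathcal F_n)$ are $\Theta(\min\{T,n\sqrt T\})$.

An adversary who chooses the inputs can do four times better than Theorem 1.

**Proposition 3 (Littlestone Dimension).** We have $n^2-O(n\log n)\le\mathrm L(\mathcal F_n)\le n^2$.

## 4 Optimal Mistake Bounds

### 4.1 Deterministic Learners

Our main result is that the factor of four cannot be recovered along a trajectory.

**Theorem 4 (Evolution Complexity).** We have $\mathrm{Bd}(\mathcal F_n)\le n^2/4+4n\log(n+2)+n$. Consequently,
$$\mathrm{Bd}(\mathcal F_n)=\frac{n^2}{4}+O(n\log^2n),\qquad \mathrm C_T(\mathcal F_n)=(1+o(1))\min\Big\{T,\frac{n^2}{4}\Big\},$$
where the second estimate is uniform in $T$ as $n\to\infty$.

Here is the idea; the proof is in Appendices B and C. Take a maximal family of disjoint cycles, covering $q$ nodes, and a longest path in the remaining acyclic graph, with $h$ nodes. Tokens never disappear from a cycle, so new ones arrive at most $q$ times. The learner gives up on the $h$ rounds that follow each arrival.

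At all other times, every node is a fixed disjunction of the $q$ cycle nodes. The disjunctions along the path are nested up to rotation, so they cost little. Each remaining node costs $q$ bits. Thus a long path lengthens the transients but removes the same amount from the rest of the cost:
$$qh+q(n-q-h)=q(n-q)\le n^2/4 .$$

This learner votes over exponentially many descriptions. A weaker error term can be achieved efficiently.

**Theorem 5 (Efficient Learning and Low Rank).** For every $r$, there is a deterministic learner for $\mathcal F_{n,r}$ that uses $O(n^3)$ arithmetic operations per round and makes at most
$$\bar r(n-\bar r)+O\big(n\sqrt{r\log n}\big)$$
mistakes in total.

The proof is in Appendix D. By Theorem 1, the leading term is optimal whenever $r/\log^2n\to\infty$. Over the integers, low rank makes the mistake bound independent of $n$. Theorem 1 shows that this fails for Boolean rank.

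### 4.2 Randomized Learners

Theorem 4 and (1) leave a factor of two for randomized learners. To remove it, we must account for the transient rounds, each of which might reveal many bits. Let $N_n$ be the number of distinct infinite trajectories $(x_0,x_1,\dots)$ of functions in $\mathcal F_n$.

**Theorem 6 (Number of Trajectories and Expected Mistakes).** We have
$$\frac{n^2}{4}-O(n\log^2n)\le\log N_n\le\frac{n^2}{4}+O(n^{5/3}\log n).$$
Moreover, for all $T\ge n^2/4$,
$$\inf_{\mathcal A}\mathrm M_{\mathcal A}(T,\mathcal F_n)=\frac{n^2}{8}+O(n^{5/3}\log n).$$

In particular, under any distribution on $(W,x_0)$, the entire trajectory has entropy at most $(1+o(1))n^2/4$. The proof, in Appendix E, builds a cheaply described set $Z$ in which every long walk spends almost all of its time. Each node outside $Z$ is then written as a delayed disjunction of nodes that lie almost entirely in $Z$.

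### 4.3 Other Classes of Systems

A *clone* is a family of Boolean functions that contains the projections and is closed under composition.

**Corollary 7 (Semirings and Clones).**

(i) Fix a finite semiring $\mathbb S$ with $0\ne1$. The class of maps $x\mapsto Wx$ on $\mathbb S^n$ has Branching dimension $\Theta(n)$ if $\mathbb S$ is a ring, and $\Theta(n^2)$ otherwise.

(ii) Fix a clone $\mathcal K$. The class of $n$-node networks whose update rules lie in $\mathcal K$ has Branching dimension

- $n+O(1)$, if all functions in $\mathcal K$ are affine modulo 2;
- $n^2/4+O(n\log^2n)$, if they are not all affine, and the nonconstant ones are all disjunctions or all conjunctions;
- $2^{n-O(\log n)}$, otherwise.

Thus disjunctive networks and their duals form the only case between linear and exponential. The proof is in Appendix F.

## 5 Discussion and Future Directions

The leading constants are now known, but the second-order term is not. Our bounds place $\mathrm{Bd}(\mathcal F_n)-n^2/4$ between $-O(n\log^2n)$ and $O(n\log n)$. The loss in the lower bound is the cost of the clock, and we do not know whether it is necessary. We also do not know whether a polynomial-time randomized learner can attain the constant $1/8$. Finally, Corollary 7 gives only the order of growth for finite semirings. It would be interesting to find the constants for these and for max-plus linear systems.

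## Appendix A. Proofs for the Lower Bounds

**Lemma 8.** Let $p_1,\dots,p_k,q$ be pairwise coprime positive integers, and put $P=\prod_ip_i$ and $c=\sum_ip_i$. If $m\le P$ and $c+q+m\le n$, then
$$\mathrm C_T(\mathcal F_{n,c+q})\ge\big|\{0\le t<\min\{T,Pq\}:(t\bmod P)<m\}\big| .$$

*Proof.* Take disjoint *clock* cycles of lengths $p_1,\dots,p_k$ and a *driver* cycle of length $q$. Number the positions on each cycle from $0$, and let $x_0$ consist of position $0$ of every cycle.

Add *readout* nodes $0,\dots,m-1$ with no outgoing edges. Given $\sigma\in\{0,1\}^{m\times q}$, readout $j$ receives an edge from

- every position of the $i$-th clock other than $j\bmod p_i$, for each $i$;
- every position $u$ of the driver with $\sigma_{j,u}=1$.

Leave all other nodes isolated. The matrix has $c+q$ nonzero columns, so it defines a function $f_\sigma\in\mathcal F_{n,c+q}$.

At time $t$, each cycle has exactly one node on, at position $t$ modulo its length. Hence
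$$\text{readout }j\text{ is on at time }t+1\iff t\not\equiv j\ (\mathrm{mod}\ P)\ \text{ or }\ \sigma_{j,\,t\bmod q}=1 .$$
If $(t\bmod P)\ge m$, the state $x_{t+1}$ does not depend on $\sigma$. Otherwise it takes one of two distinct values, according to the single bit $\sigma_{t\bmod P,\;t\bmod q}$.

By the Chinese remainder theorem, different times $t<Pq$ involve different bits. Nature can therefore choose each bit when it is first needed, so that a given deterministic learner errs. ∎

*Proof of Theorem 1.* For (i), let $a=\lfloor\sqrt{n/2}\rfloor-1\ge1$. Use clocks of lengths $a$ and $a+1$, and set $m=P=a(a+1)$ and $q=P+1$. Then $c+q+m=2(a+1)^2\le n$. Lemma 8 gives $\mathrm C_T(\mathcal F_n)=T$ for all
$$T\le d_n:=Pq=n^2/4-O(n^{3/2}).$$

For (ii), let $y$ be the least integer such that the primes up to $y$ have product at least $n^2$. Chebyshev's estimate gives $y=O(\log n)$, so these primes have sum $c_0=O(\log^2n)$. If $\bar r\le c_0$, the claim is trivial.

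Otherwise set $q=\bar r-c_0$ and $m=n-\bar r$. As clock lengths, use the primes up to $y$ that do not divide $q$. Then $P\ge n^2/q\ge m$ and $c+q\le\bar r$. Lemma 8 with $T=Pq$ gives
$$\mathrm{Bd}(\mathcal F_{n,r})\ge qm\ge \bar r(n-\bar r)-c_0n. \qquad ∎$$

*Proof of Corollary 2.* Exponential weights over the $2^{n^2}$ functions has regret $O(n\sqrt T)$ under either definition (Cesa-Bianchi and Lugosi, 2006). The bound $T$ is trivial.

For the lower bound, use the parameters of Theorem 1(i). In every round exactly one readout is not held on by the clock. Set its value by an independent fair coin, and let all other coordinates evolve as in Lemma 8. Any learner then makes at least $T/2$ expected mistakes. Since readouts have no outgoing edges, $f_\sigma(x_{t-1})=f_\sigma^t(x_0)$, so $f_\sigma$ has the same loss under both definitions.

Each entry of $\sigma$ governs one residue class of rounds modulo $d_n$. Choose it to match the majority of the coins in that class. By Khinchine's inequality, its expected loss on a class of $k$ rounds is at most $k/2-\sqrt{k/8}$. Summing over classes gives regret $\Omega(\min\{T,\sqrt{d_nT}\})$, and $d_n=\Theta(n^2)$. ∎

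*Proof of Proposition 3.* The halving algorithm gives $\mathrm L(\mathcal F_n)\le\log|\mathcal F_n|=n^2$.

For the lower bound, let $c=2\lceil\log n\rceil$ and choose distinct sets $K_1,\dots,K_n\subseteq[c]$ of size $c/2$. Let the in-neighbors of node $j$ within $[c]$ be $[c]\setminus K_j$. Leave all edges out of nodes $i>c$ unspecified.

On input $K_j\cup\{i\}$, every node $j'\ne j$ turns on, because $K_j\not\subseteq K_{j'}$. Node $j$ turns on exactly when $W_{ji}=1$. These $n(n-c)$ inputs test distinct unspecified bits, so each can be made to cause a mistake. ∎

## Appendix B. The Structure of a Trajectory

Fix a network and an initial state. We write $x_t(v)=\mathbb 1\{v\in x_t\}$.

**Lemma 9 (Cycles and Walks).**

(a) Suppose $v$ lies on a cycle of length $g$. Within each residue class modulo $g$, either $v$ is never on, or it is on exactly from some time $t<ng$ onward.

(b) Let $v_1\to\dots\to v_k$ be a walk, and let $A_j$ be the set of nodes that have a walk of length $j$ to $v_j$. Then $A_1\subseteq\dots\subseteq A_k$. For $t\ge j$, we have $v_j\in x_t$ if and only if $A_j\cap x_{t-j}\ne\emptyset$.

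*Proof.* For (a), going around the cycle shows that $v\in x_t$ implies $v\in x_{t+g}$. Let $t$ be the first time in its class at which $v$ is on, and take a walk $u_0\to\dots\to u_t=v$ with $u_0\in x_0$. If $t\ge ng$, two of the pairs $(u_i,\ i\bmod g)$ coincide. Deleting the part of the walk between them contradicts the choice of $t$.

For (b), appending the edge $v_j\to v_{j+1}$ shows $A_j\subseteq A_{j+1}$. The last claim follows by applying the update rule $j$ times. ∎

Choose a maximal family of vertex-disjoint cycles. Let $Q$ be the set of their nodes, and let the permutation $\pi$ of $Q$ send each node to its successor on its cycle. The graph outside $Q$ is acyclic. Let $H=(v_1,\dots,v_h)$ be a longest path in it, with $h=0$ if $Q=[n]$. Let $R$ be the set of remaining nodes, and put
$$q=|Q|,\qquad m=|R|=n-q-h,\qquad y_t=x_t\cap Q .$$

Since $\pi(y_{t-1})\subseteq y_t$, we have
$$\sum_{t\ge1}|y_t\setminus\pi(y_{t-1})|=\sum_{t\ge1}\big(|y_t|-|y_{t-1}|\big)\le q.\tag{2}$$
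Call $t$ an *arrival* if $t=0$ or $y_t\ne\pi(y_{t-1})$. Call $t$ *unsettled* if $a\le t<a+h$ for some arrival $a$, and *settled* otherwise. By (2), there are at most $(q+1)h$ unsettled times.

**Lemma 10 (Settled Times).** There are sets $B_v\subseteq Q$, for $v\in[n]$, such that at every settled time $t$,
$$x_t=\{v:B_v\cap y_t\ne\emptyset\}.\tag{3}$$
Moreover, $\pi(B_{v_j})\subseteq B_{v_{j+1}}$ for $1\le j<h$.

*Proof.* Consider the walks that start at some $u\in Q$, end at $v$, and have all nodes after the first outside $Q$. Such a walk has length $0\le \ell\le h$, because its later nodes form a path outside $Q$. Let $B_v$ consist of the nodes $\pi^\ell(u)$ over all these walks. Appending the edge $v_j\to v_{j+1}$ proves the last claim.

Let $t$ be settled. Then $t\ge h$, and there is no arrival in $(t-h,t]$. Therefore
$$y_t=\pi^\ell(y_{t-\ell})\qquad\text{for }0\le\ell\le h .$$

Suppose $v\in x_t$. A walk of length $t$ from $x_0$ to $v$ has more than $h$ nodes, counted with repetition, so it meets $Q$. If its last visit to $Q$ is at node $u$ and time $t-\ell$, then $\pi^\ell(u)\in B_v\cap y_t$.

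Conversely, suppose a walk as above gives $\pi^\ell(u)\in B_v\cap y_t$. Then $u\in y_{t-\ell}$, and following the walk gives $v\in x_t$. ∎

## Appendix C. Proof of Theorem 4

To every pair $(W,x_0)$, assign a *description*
$$\theta=\big(Q,\pi,H,(y_t)_{t\ge0},(B_v)_{v\in[n]}\big)$$
as in Appendix B. A description determines which times are settled and, by (3), the state at each settled time.

**Counting descriptions.** We bound the choices for each part.

- There are at most $(n+2)^n$ triples $(Q,\pi,H)$. To encode one, map each node to its successor on its cycle or on $H$, using one special symbol for the end of $H$ and another for nodes in $R$.
- Given the triple, there are at most $(n^2+1)^n$ sequences $(y_t)$. Indeed, the sets $\pi^{-t}(y_t)$ increase with $t$, so it suffices to record when, if ever, each $u\in Q$ enters. Suppose $\pi^t(u)\in x_t$, and let $g$ be the length of the cycle of $u$. Lemma 9(a) gives $t'<ng$ with $t'\equiv t\pmod g$ and $\pi^{t'}(u)=\pi^t(u)\in x_{t'}$. Thus every finite entry time is below $n^2$.
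- For $v\in Q$, the definition gives $B_v=\{v\}$.
- The sets $\pi^{-j}(B_{v_j})$ increase with $j$ by Lemma 10. This leaves at most $(h+1)^q\le(n+1)^n$ choices for the nodes of $H$.
- There are at most $2^{qm}$ choices for the nodes of $R$.

Give each description the initial weight $2^k$, where $k\le(q+1)h$ is its number of unsettled times. Since
$$(q+1)h+qm=q(n-q)+h\le n^2/4+n,$$
the total initial weight is at most $(n+2)^{4n}\,2^{n^2/4+n}$.

**The learner.** In round $t$, each surviving description for which $t$ is settled votes for the state given by (3). The other descriptions abstain. The learner predicts a state with the greatest total weight of votes, breaking ties arbitrarily. After seeing $x_t$, it discards the descriptions that voted wrongly and halves the weights of those that abstained.

The total weight never increases. On a mistake, the true state received at most half of the voting weight, so the total weight falls by at least half. The true description is never discarded, and its weight never drops below $1$. Hence the learner makes at most $n^2/4+n+4n\log(n+2)$ mistakes.

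The remaining claims follow from Theorem 1 and the fact that $\mathrm C_T$ is nondecreasing and at most $T$. ∎

## Appendix D. Proof of Theorem 5

The learner predicts arbitrarily in the first $n$ rounds. It then predicts each bit $x_t(v)$ separately. Node $v$ uses Winnow until it has made $b=\lceil\sqrt{r\log n}\rceil$ mistakes, and uses elimination from then on. Each rule takes $O(n^2)$ operations per node and round.

**Winnow.** The features are the $n^2$ bits $x_{t-\ell}(u)$ with $u,\ell\in[n]$. All weights start at $1$. Predict $1$ if the active features have total weight at least $n^2$. Double the active weights after a false negative, and set them to zero after a false positive.

Suppose the label is always at least the disjunction of some $k$ fixed features, and exceeds it in at most $e$ rounds. We repeat Littlestone's analysis under this assumption. The $k$ weights are never set to zero, and each is doubled at most $\lceil\log n^2\rceil$ times. So there are at most $e+k\lceil\log n^2\rceil$ false negatives.

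The total weight starts at $n^2$. It gains less than $n^2$ on a false negative and loses at least $n^2$ on a false positive. Therefore the number of mistakes is at most
$$1+2e+2k\lceil\log n^2\rceil.\tag{4}$$

For $v\in Q$, use the single feature $x_{t-1}(\pi^{-1}(v))$. By (2), the values of $e$ sum to at most $q$ over these nodes. For the nodes of $H$, Lemma 9(b) gives
$$x_t(v_j)=x_{t-1}(v_{j-1})\vee\bigvee_{u\in A_j\setminus A_{j-1}}x_{t-j}(u),$$
where $A_0=\emptyset$ and the first term is omitted when $j=1$. These disjunctions use at most $h+n$ features altogether.

By (4), the nodes of $Q\cup H$ make $O(n\log n)$ Winnow mistakes in total. Consequently, only $O(n\log n/b)$ of them ever switch to elimination.

**Elimination.** Maintain a set $E_v$, initially empty. Predict $x_t(v)=0$ if and only if $x_{t-1}\subseteq E_v$. Whenever $x_t(v)=0$, add the elements of $x_{t-1}$ to $E_v$. The set $E_v$ never contains an in-neighbor of $v$, so a prediction of $0$ is always correct.

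Let $\Psi$ map the subsets of a $k$-element set to states, with $\Psi(y)=\bigcup_{u\in y}\Psi(\{u\})$. We claim that the rule errs in at most $k$ rounds $t$ for which $x_{t-1}$ lies in the image of $\Psi$.

To see this, write the inputs on those rounds as $\Psi(z_1),\Psi(z_2),\dots$. Each is added to $E_v$ after its round. If $z_i\subseteq z_1\cup\dots\cup z_{i-1}$, then $\Psi(z_i)$ is already contained in $E_v$, and no mistake occurs. Thus each $z_i$ contains a new element, which proves the claim.

Since $W$ has Boolean rank at most $r$, all states after $x_0$ lie in the image of one such map with $k=r$. So each node makes at most $r$ elimination mistakes. By (3), each node also makes at most $q$ elimination mistakes in rounds $t$ for which $t-1$ is settled.

**Total.** The first $n$ rounds, all Winnow mistakes, and the elimination mistakes of $Q\cup H$ account for at most
$$n+nb+O(rn\log n/b)=O\big(n\sqrt{r\log n}\big)$$
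rounds. It remains to count rounds with an elimination mistake at a node of $R$.

If $q>r$, there are at most $mr\le r(n-r)\le\bar r(n-\bar r)$ such rounds. If $q\le r$, there are at most
$$(q+1)h+mq=q(n-q)+h\le\bar r(n-\bar r)+n. \qquad ∎$$

## Appendix E. Proof of Theorem 6

The construction for Theorem 1(ii), with $r=n$, gives $2^{qm}$ distinct trajectories. This proves the lower bound on $N_n$.

For the upper bound, fix $(W,x_0)$ and put $s=\lceil n^{1/3}\rceil$ and $\lambda=s^2$. Call a walk *short* if it has at most $\lambda$ nodes, counted with repetition. Let $Z_0$ be the set of nodes lying on a cycle of length at most $\lambda$.

Start from $Z=Z_0$. While some short walk visits at least $s$ distinct nodes outside $Z$, select it and add its nodes to $Z$. At most $n/s$ walks are selected. A node that repeats on a short walk belongs to $Z_0$. Hence, at termination,
$$\text{every short walk has fewer than }s\text{ positions outside }Z.\tag{5}$$

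Say that $U\subseteq[n]$ *represents $v$ at lag $j$*, where $0\le j\le\lambda$, if
$$v\in x_t\iff U\cap x_{t-j}\ne\emptyset\qquad\text{for all }t\ge\lambda .$$

**Lemma 11.** Every node $v$ is represented, at some lag $j\in[\lambda]$, by a set $U$ with $|U\setminus Z|\le n/s$.

*Proof.* The set $U_0=\{v\}$ represents $v$ at lag $0$. If $U_j$ represents $v$ at lag $j<\lambda$, then the set of in-neighbors of $U_j$ represents $v$ at lag $j+1$. Let $U_{j+1}$ be an inclusion-minimal subset of these in-neighbors that still does so.

Fix $1\le j<\lambda$ and $u\in U_j$. By minimality, there is a time $t\ge\lambda$ with $U_j\cap x_{t-j}=\{u\}$. Then $v\in x_t$, so there is a node $u'\in U_{j+1}\cap x_{t-j-1}$.

This node has an out-neighbor in $U_j$, and all its out-neighbors lie in $x_{t-j}$. Therefore $u$ is its *only* out-neighbor in $U_j$. It follows that $u\mapsto u'$ is an injection from $U_j$ to $U_{j+1}$, and that $u'\to u$ is an edge.

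These injections partition the pairs $(j,u)$ with $j\in[\lambda]$ and $u\in U_j$ into $|U_\lambda|\le n$ chains. Read in order of decreasing $j$, each chain is a short walk. By (5),
$$\sum_{j=1}^{\lambda}|U_j\setminus Z|\le ns .$$
Some term is at most $ns/\lambda=n/s$. ∎

**Encoding the trajectory.** Record the following data.

1. The sets $Z_0,Z$ and the states $x_0,\dots,x_{\lambda-1}$. This takes $O(n\lambda)$ bits.
2. For each $v\in Z_0$, the length $g\le\lambda$ of a cycle through $v$, and the first time, if any, at which $v$ is on in each residue class modulo $g$. By Lemma 9(a), this takes $O(n\lambda\log n)$ bits in total.
3. Each selected walk, together with its nested sets $A_j$ from Lemma 9(b). The sets are specified by the first index, if any, at which each node appears. This takes $O\big((n/s)(n+\lambda)\log n\big)$ bits in total.
4. For each $v\notin Z$, the lag and the set $U$ from Lemma 11. Store $U\cap Z$ as a bit vector and $U\setminus Z$ as a list. This takes $|Z|+O((n/s)\log n)$ bits per node.

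For $t\ge\lambda$, items 2 to 4 determine every coordinate of $x_t$ from $t$ and the earlier states. By induction, the record determines the trajectory. Its length is at most
$$|Z|(n-|Z|)+O(n^{5/3}\log n)\le n^2/4+O(n^{5/3}\log n),$$
which proves the upper bound on $N_n$.

**Expected mistakes.** For $T\ge n^2/4$, Theorem 1(i) and (1) give the lower bound $n^2/8-O(n^{3/2})$. For the upper bound, it suffices to make at most $\frac12\log N_n$ expected mistakes. This guarantee is standard for binary outcomes, and we give the argument for many outcomes.

Among the trajectories consistent with the past, let $p(x)$ be the fraction whose next state is $x$. Predict each $x$ with probability at least
$$\max\{0,\tfrac12\log(4p(x))\}.$$
This is possible. At most three states have $p(x)>1/4$. If exactly $k\in\{1,2,3\}$ do, then by concavity the required probabilities sum to at most $\frac k2\log\frac4k\le1$.

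The probability of a mistake is then at most $\frac12\log(1/p(x_t))$. The number of consistent trajectories is multiplied by $p(x_t)$ and never falls below $1$. Summing over rounds gives at most $\frac12\log N_n$ expected mistakes. ∎

## Appendix F. Proof of Corollary 7

We use one observation in both parts. If a class realizes every permutation of some set of $k$ states, then its Branching dimension is at least $k-2$. Indeed, in each of the first $k-2$ rounds, nature can move to an unvisited state of that set other than the learner's guess. In particular, a class containing all coordinate permutations has Branching dimension at least $n-2$, as witnessed by the unit vectors.

*Proof of (i).* Suppose $\mathbb S$ is a ring, and predict with any matrix consistent with the past. If $x_{t-1}$ lies in the additive subgroup generated by the earlier states, all consistent matrices agree on it. So each mistake at least doubles this subgroup, and there are at most $n\log|\mathbb S|$ mistakes. The observation gives a lower bound of the same order.

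Suppose $\mathbb S$ is not a ring. The finite additive semigroup generated by $1$ contains an element $e=k\cdot1$, with $k\ge1$, such that $e+e=e$. If $e=0$, then $1$ has an additive inverse and $\mathbb S$ is a ring. Hence $e\ne0$. Also $e\cdot e=k\cdot e=e$.

Thus matrices and vectors with entries in $\{0,e\}$ reproduce $\mathcal F_n$, and Theorem 1 gives $\Omega(n^2)$. Halving gives the upper bound $n^2\log|\mathbb S|$. ∎

*Proof of (ii).* In the affine case, append a coordinate fixed at $1$. The system becomes linear modulo 2, so the argument in (i) gives at most $n+1$ mistakes. The observation gives at least $n-2$.

In the second case, we may assume the functions are disjunctions, after exchanging $0$ and $1$ if necessary. Since $\mathcal K$ is not affine, it contains a disjunction of at least two variables, and hence every nonempty disjunction. The construction for Theorem 1 uses only these rules once each isolated node is given a loop, which does not change the trajectory.

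For the upper bound, the constant $0$ is the empty disjunction, and the constant $1$ is simulated by an extra node that has a loop and starts on. So Theorem 4 applies with $n+1$ nodes.

For the last case we use Post's (1941) classification. It implies that a clone containing both constants either consists of affine functions, consists of disjunctions and constants, consists of conjunctions and constants, or contains every monotone function. The clone generated by $\mathcal K$ and the constants must be of the last kind. Therefore every monotone function has the form $x\mapsto g(x,0,1)$ with $g\in\mathcal K$.

Hold two nodes at $0$ and $1$ using identity rules. The other $n-2$ nodes can now follow any monotone map. The states of weight $\lfloor(n-2)/2\rfloor$ on these nodes form an antichain, so every permutation of them extends to a monotone map. The observation gives the lower bound
$$\binom{n-2}{\lfloor(n-2)/2\rfloor}-2=2^{n-O(\log n)} .$$
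Memorizing the observed transitions gives the upper bound $2^n$. ∎
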